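# Dynamic Regularized Sharpness Aware Minimization with Finite Local Work: A Tight Logarithmic Barrier on Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSMOO combines the dynamic regularizer of FedDyn with sharpness aware minimization (SAM). Its $O(1/T)$ guarantee for the time-averaged squared gradient norm is derived from exactly solved local subproblems, whereas the algorithm runs $K$ stochastic gradient steps. We determine the worst-case rate of the algorithm as it is run, on smooth non-convex objectives with bounded gradient variance. For a fixed penalty parameter $\beta\le1/L$, fixed $K$, and SAM radius $O(T^{-1/2})$, the best rate over all predetermined local learning-rate schedules in the stable range is $\Theta(1/\log T)$. The lower bound covers non-monotone and horizon-dependent schedules and partial participation. It uses identical clients in dimension at most three. The upper bound allows heterogeneous clients with bounded initial gradients. If $K$ may grow with $T$, then for a sufficiently small fixed $\beta$ and radius $O((KT)^{-1/2})$ the optimal rate is $\Theta(\min\{1/\log T,\ 1/K+1/T\})$. In that setting, $O(1/T)$ is attainable exactly when $K=\Omega(T)$.

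## 1. Introduction

Dynamic regularization (Acar et al., 2021) gives each federated client a dual variable that aligns its local objective with the global one. Sun et al. (2023a) added a SAM perturbation (Foret et al., 2021) and obtained FedSMOO. Their Theorem 4.1 bounds the average squared gradient norm over $T$ rounds by $O(1/T)$. It assumes smoothness, bounded gradient variance, a fixed penalty parameter $\beta$, and a radius of order $T^{-1/2}$.

The bound involves neither the number of local steps, nor the local learning rate, nor the noise. The reason is that its proof uses the optimality condition of an exactly solved local problem. The experiments, however, take finitely many local steps with a scheduled learning rate, and need a slower decay than the SGD-type baselines do. We ask how much of the guarantee survives when the local work is finite and the schedule is chosen as well as possible.

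General oracle lower bounds leave room for the rate $T^{-1/2}$ (Arjevani et al., 2023), which is the rate of plain SGD. We show that the answer is exponentially worse. With $\beta$ and $K$ fixed, the best schedule needs $\exp(\Theta(\epsilon^{-2}))$ rounds to bring the criterion below $\epsilon^2$.

The obstruction is geometric. Noise forces the sum of the learning rates to be small, and the algorithm then moves like a particle with almost no friction. A non-convex landscape can deliver this particle into a well at a chosen time and with nonzero angular momentum. Only a further increase of the learning rate can shrink the resulting orbit, and there is room for only $O(\log T)$ useful increases.

Our contributions, for fixed $\beta\le 1/L$, are the following.

- For fixed $K$ and radius $O(T^{-1/2})$, we prove an $\Omega(1/\log T)$ lower bound for every predetermined stable schedule and every SAM perturbation rule.
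- We match it with an explicit schedule. More precisely, if the effective learning rate may grow by a factor $\rho\in[e,T^{1/4}]$, the optimal rate is $\Theta(1/\log\rho)$.
- For $\beta L$ at most a small multiple of the participation ratio and radius $O((KT)^{-1/2})$, we find the optimal rate jointly in $K$ and $T$. It changes regime at $K\asymp\log T$ and at $K\asymp T$.

## 2. Related Work

**Dynamic regularization.** FedPD (Zhang et al., 2021) and FedDyn (Acar et al., 2021) obtain $O(1/T)$ rates from accurate local solutions. Recent analyses assume exact solutions (Dai & Yan, 2026) or a relative-error condition (Dai et al., 2026). Sun & Tao (2026) restate the FedSMOO theorem with exact solutions as an explicit hypothesis. FedSpeed (Sun et al., 2023b) analyzes finitely many local steps and states an $O(1/T)$ rate for $K$ of order $T$. The moving-average identity (2) below comes from that paper. We know of no published lower bound for these methods, over all local schedules, beyond the general oracle bounds.

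**Momentum.** Convergence with momentum tending to one is known when the step size also vanishes (Gadat et al., 2018; Gitman et al., 2019). Gitman et al. also show that the stationary error on a quadratic does not depend on the momentum to first order. Li et al. (2022) and Ma & Zhang (2026) prove polynomial lower bounds for momentum methods on convex problems. Our barrier is logarithmic and uses non-convexity.

**Tools from mechanics.** Conserved phase-space area and the shrinking of orbits under a stiffening potential are classical (Courant & Snyder, 1958). Lemma 1 is in the spirit of Lyapunov's inequality for Hill's equation, and Lemma 2 uses the radial multiplier of Morawetz (1968). Theorem 2(a) uses energy and virial identities. We prove all the discrete statements that we need.

## 3. Rethinking the FedSMOO Algorithm

### 3.1 Preliminaries

The objective is $f=\frac1m\sum_{i=1}^m f_i$. Each round draws an independent uniform set $\mathcal N_t$ of $n$ clients, and $p=n/m$. A subscript $\mathcal N$ denotes the average over this set. The duals start at $\lambda_i^0=0$, and $\lambda^t=\frac1m\sum_i\lambda_i^t$. An active client starts from $w_{i,0}=w^t$, and the round is

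$$
\begin{aligned}
w_{i,k+1}&=w_{i,k}-\eta_{t,k}\big[\hat g_{i,k}-\lambda_i^t+(w_{i,k}-w^t)/\beta\big],\qquad 0\le k<K,\\
\lambda_i^{t+1}&=\lambda_i^t-(w_{i,K}-w^t)/\beta,\\
\bar w^{t+1}&=\tfrac1n\textstyle\sum_{i\in\mathcal N_t}w_{i,K},\qquad w^{t+1}=\bar w^{t+1}-\beta\lambda^{t+1}.
\end{aligned}\tag{1}
$$

Inactive clients keep their duals, and $\bar w^0=w^0$. The vector $\hat g_{i,k}$ is a stochastic gradient at the *query point* $w_{i,k}+\hat s_{i,k}$, where $\|\hat s_{i,k}\|\le r$. FedSMOO computes $\hat s_{i,k}$ by a particular rule. Our results hold for every non-anticipating rule, including rules that use the current minibatch. The case $r=0$ is FedDyn with local SGD.

A *schedule* is a deterministic array $\eta_{t,k}\in[0,(L+1/\beta)^{-1}]$. The upper limit is the inverse smoothness of the local subproblem. A schedule may depend on $T$ and on all problem constants. As in Sun et al. (2023a), the criterion is

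$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar w^t)\|^2 .$$

### 3.2 Rethinking the Local Learning Rate

Put $c_{t,k}=\eta_{t,k}\prod_{j>k}(1-\eta_{t,j}/\beta)$, and define the *effective rate*

$$\theta_t=\frac1\beta\sum_kc_{t,k}=1-\prod_k(1-\eta_{t,k}/\beta).$$

Let $G_i$ be the average of the $\hat g_{i,k}$ with weights proportional to $c_{t,k}$. Unrolling (1) gives, for active clients,

$$w_{i,K}-w^t=-\beta\theta_t(G_i-\lambda_i^t),\qquad \lambda_i^{t+1}=(1-\theta_t)\lambda_i^t+\theta_tG_i. \tag{2}$$

Each intermediate local iterate satisfies the first identity with a partial average and a coefficient at most $\theta_t$. Now set $v^t=-\beta\lambda^t$ and $x^t=w^t-v^t/p$. Then

$$v^{t+1}=v^t-p\beta\theta_t(G_{\mathcal N}-\lambda^t_{\mathcal N}),\qquad x^{t+1}=x^t+v^{t+1},\qquad \bar w^t=x^t+(1/p-1)v^t. \tag{3}$$

Thus $\theta_t$ scales the force and the friction together. The *growth ratio* of a schedule is the least $\rho\in[1,\infty]$ such that $\theta_t\le\rho\theta_s$ for all $s\le t$.

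## 4. Methodology

### 4.1 The Hard Instances

We use two main instances. The first is a one-dimensional quadratic with Gaussian noise. It defeats every schedule whose effective rates sum to a fixed constant during the first half of the run.

The second is noiseless and three-dimensional. A gentle slope leads into a cylindrical well along a line that misses the axis of the well. The length of the slope is chosen from the schedule, before the run. The iterates arrive just before a long period in which the cumulative effective rate grows by at most a constant factor, and they orbit the axis during that period.

### 4.2 Theoretical Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth, $f(w^0)-\inf f\le\Delta$, and $\|\nabla f_i(w^0)\|\le\zeta$. We take $\zeta\ge\sqrt{2L\Delta}$, so the last condition is automatic for identical clients.

**Assumption 2.** We have $\hat g_{i,k}=\nabla f_i(w_{i,k})+\xi_{i,k}+\psi_{i,k}$ with $\|\psi_{i,k}\|\le Lr$. Given the history before this local step, $\xi_{i,k}$ has mean zero and second moment at most $\sigma^2$.

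Assumption 2 holds for SAM with a fresh minibatch. It also holds with a shared minibatch when the sample losses are $L$-smooth. Heterogeneity is not restricted away from $w^0$.

**Theorem 1 (lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $\beta L\le1$, $T/\ln T\ge Cm/n$, and*

$$r\le\min\Big\{\frac{\sigma}{L\sqrt{nKT}},\ c\sqrt{\Delta/L}\Big\}.$$

*For every schedule, with growth ratio $\rho$, and every perturbation rule, there is an instance satisfying Assumptions 1–2 for which*

$$\mathcal R_T\ \ge\ c\min\Big\{\frac{L\Delta}{1+\ln\min\{\rho,T\}},\ \frac{(p\beta L)^2\sigma^2}{nK}\Big\}. \tag{4}$$

*There is also an instance with $\mathcal R_T\ge cL\Delta/(1+\beta LT)$. Both have identical clients, dimension at most three, and an exact or additive Gaussian gradient oracle.*

**Theorem 2 (upper bounds).** *Let Assumptions 1–2 hold.*

*(a) Fix $L,\Delta,\sigma,\zeta,m,n,\beta$ and $\kappa$, and let $r\le\kappa/\sqrt T$. For $e\le\rho\le T^{1/4}$, choose the learning rate constant within each round so that $\theta_t=T^{-15/8}\rho^{t/T}$. Then, uniformly in $K$, $\rho$ and the dimension,*

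$$\mathcal R_T\le\frac{2L\Delta}{\ln\rho}+O\big(T^{-1/16}\ln T\big).$$

*(b) There are absolute constants $c_0,C>0$ such that, if $\beta L\le c_0p$, the constant learning rate with $\theta_t=1/2$ gives*

$$\mathcal R_T\le C\Big(\frac{\Delta}{\beta T}+\frac{\zeta^2}{pT}+\frac{\sigma^2}K+L^2r^2\Big).$$

Part (b) is a routine extension of the FedDyn analysis, included to complete the picture. Let $\mathcal R_T^*$ be the infimum over schedules of the supremum of $\mathcal R_T$ over instances.

**Corollary 3 (optimal rates).** *Fix $L,\Delta,\sigma>0$, $\zeta,m,n$ and $0<\beta\le1/L$, and let $T$ be large. The implied constants below depend only on the fixed quantities.*

1. *For fixed $K$ and $\kappa$, and $r\le\kappa/\sqrt T$, we have $\mathcal R_T^*=\Theta(1/\ln T)$. Among schedules with growth ratio at most $\rho\in[e,T^{1/4}]$, the optimum is $\Theta(1/\ln\rho)$.*
2. *If $\beta L\le c_0p$, $\kappa$ is fixed, and $r\le\kappa/\sqrt{KT}$, then uniformly in $K\ge1$,*

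$$\mathcal R_T^*=\Theta\Big(\min\Big\{\frac1{\ln T},\ \frac1K+\frac1T\Big\}\Big).$$

**Remark 4.** Part 1 includes the penalty and radius ranges of Theorem 4.1 in Sun et al. (2023a). If that theorem is read as a statement about their Algorithm 1 with fixed $K$, its rate must be replaced by $1/\ln T$, even after the schedule is optimized. Our result does not contradict the version with exact local solutions.

**Remark 5.** In part 2, additional local steps do not improve the order of the error until $K$ reaches order $\ln T$. A rate $T^{-\alpha}$ with $0<\alpha\le1$ requires $K=\Omega(T^\alpha)$. Letting $\beta$ shrink with $T$ is the other way to make the right side of (4) small.

## 5. Conclusion

With a fixed penalty, fixed local work and radius $O(T^{-1/2})$, the optimal worst-case rate of FedSMOO on smooth non-convex problems is logarithmic. The result concerns the uniform time average and predetermined schedules. It makes no claim about the last or best iterate, data-dependent learning rates, or generalization. We also do not claim that the dependence on $p$ and $\beta$ in the second term of (4) is sharp.

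## Appendix A. Proofs

The symbols $c,C$ denote positive absolute constants that may change from line to line.

### A.1 Preliminary Lemmas

Consider the recursion

$$x_{t+1}-x_t=b_t(x_t-x_{t-1})-a_tx_t,\qquad a_t\ge0,\quad b_t\le1. \tag{5}$$

Let $\Phi(t,s)$, for $t\ge s$, be its scalar solution with $\Phi(s,s)=0$ and $\Phi(s+1,s)=1$. For a solution in $\mathbb R^2$, define the angular momentum $J_t=\det(x_t,x_{t+1})$. Direct substitution gives

$$J_t=b_tJ_{t-1},\qquad \det(x_s,x_t)=J_s\Phi(t,s). \tag{6}$$

If $\sum(1-b_t)\le1/2$ over a set of rounds, every product of the $b_t$ over a subset lies in $[1/2,1]$.

**Lemma 1.** *Let $x_{s_0},\dots,x_{s_0+\ell}\in\mathbb R^2$ solve (5), with $\ell\ge1$. Suppose that $\sum(1-b_t)\le1/2$ and $\sum a_t\le A$, both sums over $s_0<t<s_0+\ell$. Then*

$$\sum_{t=s_0}^{s_0+\ell}\|x_t\|^2\ge\frac{|J_{s_0}|\,\ell^2}{256\sqrt{1+\ell A}}.$$

*Proof.* Put $q=\max\{1,\lfloor\ell/(4\sqrt{1+\ell A})\rfloor\}$, so that $q\ge\ell/(8\sqrt{1+\ell A})$. The interval contains at least $\ell/2$ windows $[s,s+q]$, and each round is interior to at most $q$ of them. Hence at least $\ell/4$ windows satisfy $\sum_{s<t<s+q}a_t\le4Aq/\ell$.

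In such a window, $q\sum_{s<t<s+q}a_t\le1/4$. This follows from the definition of $q$ when $q\ge2$, and the sum is empty when $q=1$.

By induction, the increments of $\Phi(\cdot,s)$ in this window lie in $[1/4,1]$. Indeed, as long as they do, we have $0\le\Phi\le q$. The next increment is then at most $1$ and at least $1-\sum(1-b_t)-q\sum a_t\ge1/4$.

Thus $\Phi(s+q,s)\ge q/4$, and (6) gives $\|x_s\|\|x_{s+q}\|\ge|J_{s_0}|q/8$. Sum over these windows and apply Cauchy–Schwarz. ∎

**Lemma 2.** *Let $s_0\le s_1<s_2$, $\ell=s_2-s_1$, and $s_1-s_0\le4\ell$. Suppose that $\sum(1-b_t)\le1/2$ and $\sum a_t\le1$, both sums over $s_0<t<s_2$. If $\sum_{s=s_0}^{s_1}a_s\ge A_0$ with $0<A_0\le1$, then*

$$E:=\sum_{s_0\le s<t\le s_2}a_s^2\,\Phi(t,s)^2\ge cA_0^2\ell .$$

*Proof.* If $\ell<4$, the terms with $t=s+1$ already give $E\ge A_0^2/13$. Otherwise put $t_*=s_1+\lfloor\ell/2\rfloor$.

Take a planar solution on $[s_0,s_2]$ with $J_{s_0}=1$, so that all $J_t\in[1/2,1]$. After a linear map of determinant one, we may assume that

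$$\sum_{t=t_*}^{s_2}x_tx_t^\top=\tfrac V2 I$$

for some $V>0$. Put $W=\sum_{s=s_0}^{t_*-1}a_s^2\|x_s\|^2$ and $X^2=V/\ell$. By (6), $E\ge WV/2$. By Lemma 1, $V\ge c\ell^{3/2}$, so $X^4\ge c\ell$.

If $W\ge X^2/\ell$, then $WV\ge X^4\ge c\ell$ and we are done. So assume $W<X^2/\ell$. Cauchy–Schwarz then gives

$$\sum_{s=s_0}^{t_*-1}a_s\|x_s\|\le3X. \tag{7}$$

We claim that

$$\sum_{s=s_0}^{s_1}\|x_s\|^{-2}\le CX^2. \tag{8}$$

The indices with $\|x_s\|\ge X$ contribute at most $5\ell/X^2\le CX^2$. Suppose that some $s\le s_1$ has $\|x_s\|<X$.

Write $d_t=x_{t+1}-x_t$. By (5) and (7), for $s_0\le t<t_*$ the vector $d_t$ is within $3X$ of $\pi_td_{s_0}$, where $\pi_t\in[1/2,1]$. Sum this from $s$ to $t_*-1$. Since $t_*-s\ge\ell/3$, we get

$$\tfrac12\|d_{s_0}\|\le3X+3(\sqrt V+X)/\ell\le CX.$$

Therefore $\max_t\|d_t\|\le CX$ and $\sum_t\|d_t-d_{t-1}\|\le CX$ on this range. With $\hat x_t=x_t/\|x_t\|$, summation by parts yields

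$$\sum_{t=s_0}^{t_*-1}\langle d_t,\hat x_{t+1}-\hat x_t\rangle\le CX.$$

Let $\gamma_t$ be the angle between $x_t$ and $x_{t+1}$. The summand equals

$$(\|x_t\|+\|x_{t+1}\|)(1-\cos\gamma_t)\ \ge\ \tfrac12\|x_{t+1}\|\sin^2\gamma_t\ \ge\ \frac1{8\|x_t\|^2\|x_{t+1}\|}.$$

Whenever $\|x_t\|<X$, we have $\|x_{t+1}\|\le CX$. This proves (8).

Finally, Cauchy–Schwarz and (8) give $A_0^2\le CWX^2=CWV/\ell\le CE/\ell$. ∎

### A.2 Proof of Theorem 1

Replacing $f(w)$ by $f(\sqrt{\Delta/L}\,w)/\Delta$, we may assume $L=\Delta=1$. The hypotheses become $\beta\le1$, $r\le c$, and $r\sqrt{nKT}\le\sigma$. All clients have the same objective. Define

$$\Theta_t=\sum_{s<t}\theta_s,\qquad U_t=p\beta\Theta_t,\qquad S_t=\sum_{s=1}^tU_s,\qquad T_0=\lfloor T/2\rfloor.$$

We use an absolute constant $h\in(0,1/2]$, which is specified in Step 5.

#### Step 1. The noisy quadratic

Take $f(w)=hw^2/2$, $w^0=0$, and independent $N(0,\sigma^2)$ noise. By linearity,

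$$\bar w^t=\sum_j\alpha_{t,j}(\xi_j+h\hat s_j),$$

where $j$ runs over at most $nKT$ local steps. The coefficients depend only on the schedule and the active sets. Define

$$\mathcal V=h^2\sigma^2\sum_{t=1}^T\mathbb E\|\alpha_t\|^2.$$

For any perturbations, Cauchy–Schwarz gives the pathwise bound

$$\sum_j|\alpha_{t,j}|\,h\|\hat s_j\|\le hr\sqrt{nKT}\,\|\alpha_t\|\le\tfrac12\sigma\|\alpha_t\|. \tag{9}$$

The noise part of $\bar w^t$ has second moment $\sigma^2\mathbb E\|\alpha_t\|^2$. The triangle inequality in $L^2$ therefore shows that this instance satisfies

$$T\mathcal R_T\ge\mathcal V/4. \tag{10}$$

To estimate $\mathcal V$, consider the same run without perturbations. Put

$$c^h_{t,k}=\eta_{t,k}\prod_{j>k}\big(1-\eta_{t,j}(h+1/\beta)\big),$$

$$\theta_t^h=\frac1\beta\sum_kc^h_{t,k}=\frac{1-\prod_k(1-\eta_{t,k}(h+1/\beta))}{1+\beta h}\in[\theta_t/2,\theta_t].$$

The local displacement is $-\sum_kc^h_{t,k}(hw^t-\lambda_i^t+\xi_{i,k})$. Substituting $w^t=x^t+v^t/p$ gives

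$$v^{t+1}=b_tv^t-a_tx^t+e_t,\qquad a_t=p\beta h\theta_t^h,\qquad b_t=1-(p+\beta h)\theta_t^h, \tag{11}$$

where

$$e_t=p\beta\theta^h_t(\lambda^t_{\mathcal N}-\lambda^t)-\frac pn\sum_{i\in\mathcal N_t}\sum_kc^h_{t,k}\xi_{i,k}.$$

In particular, $0\le1-b_t\le2\theta_t$. The $e_t$ are martingale differences. Their two parts are uncorrelated, so $\mathbb Ee_t^2\ge a_t^2\sigma^2/(h^2nK)$. Hence

$$\mathbb E(x^t)^2\ge\frac{\sigma^2}{h^2nK}\sum_{s<t}a_s^2\Phi(t,s)^2. \tag{12}$$

We also need to pass from $x^t$ to $\bar w^t$. By (3), every run satisfies $x^t=(1-p)x^{t-1}+p\bar w^t$. Convexity gives, for any choice of origin and any subset of coordinates,

$$\sum_{t=\tau+1}^{t'}\|\bar w^t\|^2\ge\sum_{t=\tau+1}^{t'}\|x^t\|^2-\frac{\|x^\tau\|^2}p. \tag{13}$$

#### Step 2. The case $\Theta_{T_0}\ge1/12$

Put $t_0=-1$. Let $t_j$ be the first $t\in(t_{j-1},T)$ with $\sum_{t_{j-1}<s\le t}\theta_s\ge1/12$. If there is no such $t$, put $t_j=T$ and stop. Write $\ell_j=t_j-t_{j-1}$.

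Since $t_1<T/2$, we have $\sum_{j\ge2}\ell_j\ge T/2$. The indices $j\ge2$ with $\ell_j<\ell_{j-1}/4$ contribute at most $T/4$ to this sum. The remaining indices, which we call good, contribute at least $T/4$.

For a good $j$, apply Lemma 2 with $s_1=t_{j-1}$ and $s_2=t_j$. Take $s_0=s_1$ if $\theta_{s_1}\ge1/12$, and $s_0=t_{j-2}+1$ otherwise. In either case $\sum_{s_0<t<s_2}\theta_t\le1/4$, so the hypotheses hold with $A_0=p\beta h/24$.

Each time $t$ occurs in at most two of these applications. By (12) and (13),

$$\mathcal V\ge c(p\beta h)^2\sigma^2T/(nK).$$

Together with (10), this proves (4) in the present case.

#### Step 3. Motion on a constant slope

Suppose that every oracle call returns $-Fe$, for a fixed vector $e$ and $F>0$. By (2), $\lambda_i^t$ is a multiple of $-Fe$ with coefficient in $[0,\min\{1,\Theta_t\}]$. By (3), $v^t=\tilde v_te$, where

$$0\le\tilde v_t\le F\min\{\beta,U_t\},\qquad\text{and}\qquad \tilde v_t\ge FU_t/2\ \text{ if }\Theta_t\le1/2. \tag{14}$$

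The local iterates lie within $\beta\theta_tF\|e\|$ of $w^t$.

For $Y\ge0$, define $\varphi_Y$ by $\varphi_Y(0)=0$ and

$$\varphi_Y'(y)=\min\{0,\,-F+(y-Y)_+/2\}.$$

This function is $1/2$-smooth, has slope $-F$ up to $Y$, and has minimum $-FY-F^2$.

Take $f=\varphi_Y$, $w^0=0$ and an exact oracle, with

$$F^{-2}=2\beta(T+1/p+1)+2,\qquad Y=\beta F(T+1/p+1)+r.$$

The initial gap is at most one. By (14), no query or output exceeds $Y$. Thus $\mathcal R_T=F^2\ge c/(1+\beta T)$, which is the second assertion of the theorem.

It remains to prove (4) when $\Theta_{T_0}<1/12$. We assume this from now on.

#### Step 4. Choosing a long period

Let $Z_0\ge1$ be a large absolute constant, fixed in Step 5. Partition $\{1,\dots,T_0\}$ into the intervals

$$I_0=\{S_t<Z_0\},\qquad I_j=\{32^{j-1}Z_0\le S_t<32^jZ_0\}\quad(j\ge1).$$

Let $N$ be the largest length of these intervals. Since $S_{T_0}\le T$, at most $C\ln T$ of them are nonempty.

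If $\rho<\infty$, then $U_t\le\rho(t/s)U_s$ for $1\le s\le t$. For $T/4\le t\le T_0$, it follows that

$$S_t\ge\tfrac t2U_{\lceil t/2\rceil}\ge\frac{S_{T_0}}{16\rho}.$$

So $[T/4,T_0]$ meets at most $C(1+\ln\rho)$ intervals. Combining the two counts,

$$N\ge\frac{cT}{1+\ln\min\{\rho,T\}}. \tag{15}$$

By the hypothesis on $T$, we may assume that $pN$ exceeds any given absolute constant. It now suffices to find an instance with $T\mathcal R_T\ge cN$.

If $|I_0|=N$, use $\varphi_Y$ with $F^{-2}=2Z_0+6$ and $Y=F(Z_0+2)+r$. The gap is at most one. By (14), the gradient at $\bar w^t$ has norm $F$ throughout $I_0$, and we are done.

Otherwise $|I_j|=N$ for some $j\ge1$. Reusing the letters $t_1,t_2$, put

$$Z=32^{j-1}Z_0,\quad t_1=\min I_j,\quad \ell=\lfloor N/3\rfloor,\quad t_2=t_1+\ell,\quad U_*=\frac Z{64N}.$$

With $C_1=8192$, we have

$$S_t\ge Z/16\ \Longrightarrow\ U_t\ge U_*,\qquad\qquad U_{t_2}\le32Z/\ell\le C_1U_*. \tag{16}$$

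For the implication, note that the times with $Z/32\le S_t<Z/16$ lie in $I_{j-1}$. Thus $S$ rises by at least $Z/32$ in at most $N+1$ rounds, ending at the first time that $S_t\ge Z/16$. Since $U$ is nondecreasing, the implication follows. The second bound follows from $\ell U_{t_2}\le S_{t_2+\ell}<32Z$.

#### Step 5. The landscape

Let $e=(0,1,1)$, and define the cone

$$\mathcal C=\{-se+y:\ s>0,\ \|y\|\le s/2\}\subset\mathbb R^3.$$

Fix a smooth function $\chi:\mathbb S^2\to[0,1]$ that equals $0$ on $\mathcal C$ and equals $1$ wherever $w_2\ge0$ or $w_3\ge0$. These two sets are closed and disjoint on the sphere, so $\chi$ exists. Put

$$Q(w)=\tfrac12(w_1^2+w_2^2)\,\chi(w/\|w\|),\qquad Q(0)=0.$$

The function $Q$ is homogeneous of degree two and smooth away from the origin. Hence $\nabla Q$ is $M$-Lipschitz for an absolute constant $M\ge1$, and $\nabla Q(0)=0$. Set $h=1/(2M)$, and define

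$$F=\frac1{16\sqrt Z},\qquad u=FU_*,\qquad f(w)=hQ(w)-Fw_2+\varphi_{96FZ}(w_3).$$

We use the exact oracle and start at $w^0=(\delta,-Y,-Y)$. The value $Y\in[FZ/8,FZ/4]$ is chosen in Step 6.

Fix the constants in the following order.

1. Put $\varepsilon=10^{-3}$, and choose $\delta>0$ with $3200\cdot256\,C_1\delta^2\le\varepsilon/2$.
2. Choose $Z_0$ so that $10\delta\le FZ/16$, $F/h\le\delta$, and $(M+1)F^2\le1/2$ for all $Z\ge Z_0$.
3. Choose the constants in the theorem so that $10C_1u/p+r\le\delta$.

The third choice is possible because $U_*\le U_{t_1}\le p$ implies $u/p\le(pN)^{-1/2}$.

The function $f$ is $1$-smooth. We have $w^0\in\mathcal C$ and $Q\ge(w_2)_+^2/2$. Therefore

$$f(w^0)-\inf f\le2FY+\frac{F^2}{2h}+96F^2Z+F^2\le1.$$

On $\mathcal C$, the gradient is $-Fe$. On the slab $0<w_3<96FZ$, it is $(hw_1,\ h(w_2-F/h),\ -F)$.

#### Step 6. Entering the well

Couple the run with a *reference run* that has the same active sets and always receives the gradient $-Fe$. Its position is $\tilde x^t=w^0+D_te$, where $D_t=\sum_{s\le t}\tilde v_s$. By (14), $D_t\in[FS_t/2,FS_t]$. The law of $(D_t)$ does not depend on $Y$.

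Define the stopping times

$$\tau_0=\min\{t:D_t\ge Y-10\delta\},\qquad \tau=\min\{t:D_t>Y+10\delta\}.$$

Since $D_{t_1}\ge FZ/2$, we have $\tau\le t_1$. For $t\ge\tau_0$, we have $S_t\ge Z/16$. By (14) and (16), $\tilde v_t\le C_1u$ for all $t\le t_2$, and $\tilde v_t\ge u/2$ for $\tau_0\le t\le t_2$. In particular, $\tau-\tau_0\le1+40\delta/u$.

Let $\mu=\sum_{\tau_0\le t<\tau}\theta_t$. If $Y$ is uniform in its range, each $t<t_1$ satisfies $|D_t-Y|\le10\delta$ with probability at most $160\delta/(FZ)$. Hence some deterministic $Y$ has $\mathbb E\mu\le160\delta\Theta_{t_1}/(FZ)$. Fix this $Y$.

The event

$$\mathcal E=\{\mu\le320\delta\Theta_{t_1}/(FZ)\}$$

has probability at least $1/2$ and is determined before round $\tau$. On $\mathcal E$, our choice of $\delta$ gives

$$p\beta\mu\cdot10\delta\le\varepsilon u/2. \tag{17}$$

We now follow the run on $\mathcal E$, by induction over rounds and local steps. The *offset* of a query is its difference from $x^t$. It is the sum of $v^t/p$, the local displacement, and the perturbation. We repeatedly use $\beta\theta_tF\le FU_{t+1}/p\le C_1u/p$ for $t<t_2$.

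*Before $\tau_0$.* While the two runs agree, offsets have norm at most $3C_1u/p+r\le\delta$. Since $Y-D_t>10\delta$, every query lies in $\mathcal C$. So the two runs continue to agree.

*From $\tau_0$ to $\tau$.* While all queries have norm at most $20\delta$, each gradient differs from $-Fe$ by at most $10\delta$. Equations (2), (3) and (17) then give

$$\|\lambda_i^t-\tilde\lambda_i^t\|\le10\delta\mu,\qquad \|v^t-\tilde v_te\|\le\varepsilon u,\qquad \|x^t-\tilde x^t\|\le\varepsilon(u+40\delta)\le41\varepsilon\delta. \tag{18}$$

The local displacement is at most $2\beta\theta_t(\sqrt2F+10\delta)\le3C_1u/p$, so offsets are again at most $\delta$. For $\tau_0\le t<\tau$, we have $\|\tilde x^t\|\le16\delta$. The next query therefore has norm below $20\delta$. This closes the induction and proves (18) through time $\tau$.

*From $\tau$ to $t_2$.* Note that $10\delta<D_\tau-Y\le11\delta$. While the queries lie in the slab, the third coordinate of the gradient is $-F$, as in the reference run.

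The third coordinate of $\lambda_i^t-\tilde\lambda_i^t$ thus remains at most $10\delta\mu$ in absolute value. That of $v^t-\tilde v_te$ is at most $\varepsilon u+p\beta\Theta_{t_2}\cdot10\delta\mu\le2\varepsilon u$. Consequently,

$$v^t_3\in[\tilde v_t/2,\,2\tilde v_t],\qquad x^t_3\in[9\delta,\,12\delta+64FZ].$$

The third coordinate of each offset is at most $5C_1u/p+r\le\delta$ in absolute value. So the next query also lies in the slab. The same bounds place $\bar w^t$ in the slab for $\tau\le t\le t_2$.

#### Step 7. Orbiting the axis

We remain on $\mathcal E$. Keep only the first two coordinates, and move the origin to $(0,F/h)$. From round $\tau$ until time $t_2$, these coordinates follow algorithm (1) on the quadratic $h\|\cdot\|^2/2$. By (18),

$$0.95\delta\le x_1^\tau\le1.05\delta,\qquad |x^\tau_2|\le13\delta,\qquad |v_1^\tau|\le\varepsilon u,\qquad v_2^\tau\ge(1/2-\varepsilon)u.$$

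Therefore $J_{\tau-1}=\det(x^\tau,v^\tau)\ge\delta u/4$.

Write $\bar w^t=y^t+B^t$, where $y^t$ is the output of the linear run continued from time $\tau$ without perturbations. The remainder $B^t$ is a sum of perturbations with the coefficients $h\alpha_{t,j}$ of Step 1. By (9), $\|B^t\|\le\sigma\|\alpha_t\|$.

Condition on the history before round $\tau$. The term $e_t$ in (11) has conditional mean zero. So the conditional mean position of the unperturbed continuation solves (5) on $[\tau-1,t_2]$.

This interval has length at least $\ell$. On it, $\sum(1-b_t)\le1/6$ and $\sum a_t\le U_{t_2}\le32Z/\ell$. The bound in Lemma 1 increases with the length. Hence the squared norms of the mean positions sum to at least

$$\frac{\delta u\,\ell^2}{1024\sqrt{1+32Z}}\ge cN,$$

where we used $uN=\sqrt Z/1024$ and $\ell\ge N/4$.

The positions at times $\tau-1$ and $\tau$ have norm at most $20\delta$. Jensen's inequality and (13) now show that the conditional expectation of $\sum_{\tau<t\le t_2}\|y^t\|^2$ is at least $cN-C/p$. This is at least $cN/2$ when $pN$ is large.

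In the slab,

$$\|\nabla f(\bar w^t)\|^2\ge h^2\|y^t+B^t\|^2\ge h^2\big(\|y^t\|^2/2-\|B^t\|^2\big).$$

Since $\mathbb P(\mathcal E)\ge1/2$, the three-dimensional instance satisfies $T\mathcal R_T\ge cN-\mathcal V$.

If $\mathcal V\le cN/2$, this instance gives the required bound. Otherwise the noisy quadratic does, by (10). In view of (15), the proof is complete. ∎

### A.3 Proof of Theorem 2

For the analysis, let every client perform its local run, and let the independent set $\mathcal N_t$ decide which runs are kept. Write $y_t=G_{\mathcal N}-\lambda^t_{\mathcal N}$, and let $\mathbb E_t$ condition on the history before round $t$. Both schedules have $\eta_{t,k}=\beta(1-(1-\theta_t)^{1/K})\le\beta\theta_t$. They are therefore admissible, for large $T$ in part (a).

#### Part (a)

Write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$, and define

$$\kappa_t=p\beta\theta_t,\qquad \omega=\rho^{1/T},\qquad g_t=\nabla f(x^t),\qquad P_t=|v^t|^2/\kappa_t.$$

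Let $P_*=\max\{1,P_0,\dots,P_T\}$, which is finite, and let $\Gamma=T\sqrt{\theta_TP_*}$. Since $T^{-15/8}\le\theta_T\le T^{-13/8}$, we have $1\le\Gamma\le T^{3/16}\sqrt{P_*}$.

*Moment bounds.* By definition, $|v^t|=O(\Gamma/T)$, and hence $|w^t-w^0|=O(\Gamma)$.

Let $g_*$ be the maximum of $|\hat g_{i,k}|$ over all rounds, clients and local steps. By (2), $|\lambda_i^t|\le T\theta_Tg_*\le g_*$ and $|w_{i,k}-w^t|\le2\beta\theta_Tg_*$. Assumptions 1–2 give $g_*\le O(\Gamma)+2L\beta\theta_Tg_*$, so $g_*=O(\Gamma)$.

Thus every local iterate is within $O(\Gamma/T)$ of $x^t$ in $L^2$. Since $\lambda^t=-v^t/\beta$, we obtain

$$|\mathbb E_ty_t-g_t|=O(\Gamma/T+r),\qquad |y_t-g_t|=O(\Gamma). \tag{19}$$

*Energy.* Smoothness and $v^{t+1}=v^t-\kappa_ty_t$ imply

$$f(x^{t+1})+\frac{\|v^{t+1}\|^2}{2\kappa_t}\le f(x^t)+\frac{\|v^t\|^2}{2\kappa_t}+\langle v^t,g_t-y_t\rangle+\frac{\kappa_t}2\|y_t-g_t\|^2+\frac L2\|v^{t+1}\|^2.$$

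By (19), the expectations of the last three terms, summed over at most $T$ rounds, are

$$O\big(\Gamma^2/T+\Gamma r+T\theta_T\Gamma^2\big)=O\big(T^{-1/4}P_*\big).$$

Using $\kappa_{t+1}=\omega\kappa_t$, we get for every $t\le T$

$$\mathbb Ef(x^t)-\inf f+\frac{P_t}2+\frac{\omega-1}2\sum_{s=1}^tP_s\le\Delta+O\big(T^{-1/4}P_*\big).$$

Maximizing over $t$ gives $P_*=O(1)$. It follows that $|g_t|^2\le2L(\mathbb Ef(x^t)-\inf f)=O(1)$. Since $T(\omega-1)\ge\ln\rho$, it also follows that

$$\frac1T\sum_{s=1}^TP_s\le\frac{2\Delta+O(T^{-1/4})}{\ln\rho}. \tag{20}$$

*Virial identity.* Put $A_t=\mathbb E\langle g_t,v^t\rangle/\kappa_t$. Then $A_t=O(\kappa_0^{-1/2})=O(T^{15/16})$. Since $\|g_{t+1}-g_t\|\le L\|v^{t+1}\|$,

$$\mathbb E\langle g_t,y_t\rangle=A_t-\mathbb E\langle g_t,v^{t+1}\rangle/\kappa_t\le A_t-\omega A_{t+1}+L\omega P_{t+1}.$$

By (19), the left side is at least $|g_t|^2-O(T^{-1/2})$. Moreover,

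$$\sum_{t<T}(A_t-\omega A_{t+1})=O\big(T^{15/16}\ln T\big).$$

Summing and using (20) gives

$$\frac1T\sum_{t<T}|g_t|^2\le\frac{2L\Delta}{\ln\rho}+O\big(T^{-1/16}\ln T\big).$$

Finally, $|\bar w^t-x^t|=O(T^{-13/16})$, and shifting the time index by one costs $O(1/T)$. ∎

#### Part (b)

Here $\theta_t=1/2$, and each $c_{t,k}\le\beta/K$. Put $z^t=\bar w^t+v^t/p$. Equations (2) and (3) give

$$z^{t+1}=z^t-\beta d_t,\qquad d_t=y_t+\lambda^t.$$

For client-indexed vectors, write $|Z_i|_*^2=\frac1m\sum_i\mathbb E\|Z_i\|^2$. Define

$$H_t=\mathbb E\|\nabla f(z^t)\|^2,\qquad \Psi_t=|\lambda_i^t-\nabla f_i(z^t)|_*^2,\qquad \gamma=\beta L/p,\qquad \nu=\sigma^2/K+L^2r^2.$$

We have $\mathbb E\|\lambda^t\|^2\le2(H_t+\Psi_t)$. Both $w^t$ and $\bar w^t$ are within $\beta\|\lambda^t\|/p$ of $z^t$.

Let $X=\max_k|w_{i,k}-z^t|_*$. Unrolling the local steps, and using that the noise terms are orthogonal, gives

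$$X\le\frac\beta p\sqrt{2(H_t+\Psi_t)}+\frac\beta2\big(\sqrt{\Psi_t}+LX+Lr\big)+\frac{\beta\sigma}{\sqrt K}.$$

Hence the errors $\epsilon_i=G_i-\nabla f_i(z^t)$ satisfy

$$|\epsilon_i|_*^2\le\big(LX+Lr+2\sigma/\sqrt K\big)^2\le C\big(\gamma^2(H_t+\Psi_t)+\nu\big).$$

The vector $d_t-\nabla f(z^t)-\epsilon_{\mathcal N}$ has conditional mean zero and second moment at most $\Psi_t$. So $\mathbb E\|d_t\|^2\le C(H_t+\Psi_t+\nu)$, and smoothness gives

$$\mathbb Ef(z^{t+1})\le\mathbb Ef(z^t)-\tfrac\beta2H_t+C\beta\big(\gamma(H_t+\Psi_t)+\nu\big).$$

An active client replaces its dual by $(\lambda_i^t+G_i)/2$. By convexity and Young's inequality,

$$
\begin{aligned}
\Psi_{t+1}&\le(1+\tfrac p4)\big[(1-\tfrac p2)\Psi_t+\tfrac p2|\epsilon_i|_*^2\big]+(1+\tfrac4p)L^2\beta^2\,\mathbb E\|d_t\|^2\\
&\le(1-\tfrac p4)\Psi_t+Cp\big(\gamma^2(H_t+\Psi_t)+\nu\big).
\end{aligned}
$$

For $\gamma\le c_0$ small enough, the potential $\mathbb Ef(z^t)+\beta\Psi_t/p$ therefore decreases in each round by at least $\beta(H_t+\Psi_t)/8-C\beta\nu$.

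Sum over $t=0,\dots,T$, running one extra round for the analysis. The claim follows from $\Psi_0\le\zeta^2$ and $\mathbb E\|\nabla f(\bar w^t)\|^2\le C(H_t+\Psi_t)$. ∎

### A.4 Proof of Corollary 3

We may take $\kappa>0$. Apply Theorem 1 with a smaller smoothness constant $L'\le L$. In part 1 take $L'=\min\{L,\sigma/(\kappa\sqrt{nK})\}$, and in part 2 take $L'=\min\{L,\sigma/(\kappa\sqrt n)\}$.

Every $L'$-smooth instance is $L$-smooth, and every schedule admissible for $L$ is admissible for $L'$. The hypotheses of Theorem 1 hold for large $T$.

In part 1, the second term of (4) is a positive constant. This gives both lower bounds, and Theorem 2(a) gives the upper bounds.

In part 2, Theorem 1 gives

$$\mathcal R_T^*=\Omega\big(\max\{\min\{1/\ln T,\,1/K\},\ 1/T\}\big),$$

which has the stated order. The better of the two schedules in Theorem 2 attains it. ∎
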